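# Choosing the Period of Cyclic Defender Strategies Against Attackers with Bounded Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the LEAD security game of Fang, Stone and Tambe, attackers remember the last $\Gamma$ defender strategies, and a cycle of $M$ strategies is known to lose at most a $\Gamma/M$ fraction of the optimal long-run utility. This paper shows that the loss is of smaller order when the defender may also choose the period. For games with $N$ targets we prove the following. (i) If attackers respond only to the previous round, any $R\ge2$ distinct integers contain two whose difference $M$ is a period with loss at most $36\sqrt{N-1}\,R^{-2/(N-1)}/M$. Hence in each game the best period up to $M$ loses $o(1/M)$, these losses are summable, and infinitely many periods lose $O(M^{-1-2/(N-1)})$. (ii) For general memory the same conclusions hold with $\Gamma(N-1)$ in place of $N-1$, integers at least $\Gamma$ apart, and a game-dependent constant. (iii) For $N\ge3$ the exponent in (i) is optimal over general strategy sets. (iv) For every period, the factor lost to a finite horizon can be made independent of the period.

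**Keywords:** Security Game, Repeated Game, Bounded Memory, Cyclic Strategy Profile, Approximation Ratio

## 1 Introduction

Patrols against poaching and illegal fishing face attackers who act often and who learn of a change in patrolling only after a delay. Fang, Stone and Tambe [7,8] model this as a repeated game with $T$ rounds, in which attackers have memory length $\Gamma$. Their algorithm FS-M repeats a fixed sequence of $M$ strategies. Their main result [7, Theorems 2 and 3] is that for $\Gamma<M\le T$ some such profile has approximation ratio

$$\Big(1-\frac{\Gamma}{M}\Big)\frac{Z-1}{Z+1},\qquad Z=\Big\lceil\frac{T-\Gamma+1}{M}\Big\rceil. \tag{1}$$

Recent work on opponents with limited memory obtains the same trade-off between period and loss [1, Theorem 5].

The bound (1) leaves three questions open. First, it writes off $\Gamma$ full rounds whenever the cycle closes, although a well-chosen period might close almost for free. Second, its horizon factor deteriorates as the period grows. Third, it does not say what the best possible rate is.

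This paper addresses each of them. First, we bound the *closing cost* $\kappa_M$, defined so that period $M$ has long-run ratio exactly $1-\kappa_M/M$. In these terms (1) says that $\kappa_M\le\Gamma$. When attackers respond only to the previous round, we show that among any $R$ distinct integers some difference $M$ has $\kappa_M=O(\sqrt N R^{-2/(N-1)})$. This bound does not depend on the payoffs, the attackers' parameters or the strategy set. It implies that the losses of the best period up to $M$ have a sum over all $M$ that is bounded in terms of $N$ alone, whereas (1) gives a divergent harmonic series. For arbitrary memory we obtain the exponent $2/(\Gamma(N-1))$, with a constant that depends on the game.

Second, we replace the horizon factor in (1) by $(T-\Gamma)/(T+\Gamma)$. Our guarantee is therefore at least (1) for every $M$ and $T$.

Third, we prove matching lower bounds for attackers who respond to the previous round, using specially constructed strategy sets. The exponent $2/(N-1)$ is optimal for every $N\ge3$. Moreover, once $N$ exceeds an absolute constant, any prescribed limit $M$ on the period still costs order $1/M$ in some game. An improved rate must therefore allow exceptional values of $M$, as ours does.

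## 2 Motivating Example

The following game shows why the period should be a decision variable.

**Example 1.** One ranger guards one of two equally valuable subareas in each round, and receives 1 for a catch and 0 otherwise. A poacher visits the subarea left unguarded in the previous round with probability $p=1/(1+e^{-\beta})$, where $\beta>0$. Switching subareas earns $p$ and staying earns $1-p$. An even period allows the ranger to switch in every round, so nothing is lost. An odd period $M$ forces her to stay once per cycle, and the long-run ratio is $1-(1-e^{-\beta})/M$.

Letting $\beta$ grow shows that the factor $1-1/M$ cannot be improved for a prescribed odd period, although the neighboring periods are optimal. With three targets there may be no optimal period at all (Theorem 3(b)). We will see that periods with a small closing cost are nevertheless always plentiful.

## 3 Problem Setting and the Closing Cost

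Definition 1 recalls the model of [7], and Table 1 collects the notation. We write $|\cdot|$ for the Euclidean norm, $\mathbf 1$ for the all-ones vector, and $H=\{v\in\mathbb R^N:\sum_i v_i=0\}$.

**Definition 1.** *A LEAD game has $T$ rounds, $N\ge2$ targets, $K\ge1$ patrollers and $L$ attackers with memory length $\Gamma\ge1$. In round $t$ the defender picks $c^t$ from a compact set $C\subseteq\{c\in[0,1]^N:\sum_i c_i\le K\}$. For $t\le0$, $c^t$ equals a given $c^0\in C$. The attackers' belief is $\eta^t=\sum_{\tau=0}^{\Gamma}\alpha_\tau c^{t-\tau}$, where the $\alpha_\tau\ge0$ sum to 1. Attacker $l$ follows the SUQR model [15] and attacks target $i$ with probability*

$$q_i(\omega^l,\eta^t)\propto\exp\big(\omega_1^l\eta_i^t+\omega_2^lR_i^a+\omega_3^lP_i^a\big).$$

*An attack on target $i$ gives the defender $G_i(c^t)=c_i^tR_i^d+(1-c_i^t)P_i^d$.*

**Table 1.** Notation.

| Notation | Meaning | Notation | Meaning |
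|---|---|---|---|
| $F(\eta)$ | Average attack distribution | $\lambda_M$ | Best mean utility of an $M$-cycle |
| $G(c)$ | Defender's payoff vector | $\lambda$ | Supremum of the $\lambda_M$ |
| $u$ | Utility of one round | $\kappa_M$ | Closing cost of period $M$ |
| $U^{opt}$ | Optimal utility over $T$ rounds | $\ell(M)$ | Loss of the best period up to $M$ |

As in [7], ratios refer to normalized utility. We rescale the defender's payoffs affinely into $[0,1]$ and average over attackers. With $F(\eta)=\frac1L\sum_l q(\omega^l,\eta)$, round $t$ is then worth

$$u(c^{t-\Gamma},\dots,c^t)=\langle F(\eta^t),G(c^t)\rangle\in[0,1].$$

The utility of a profile $c^1,\dots,c^T$ is the average over its rounds, and $U^{opt}$ is the maximum utility. A profile is *cyclic with period $M$* if $c^t=c^{t-M}$ for all $t>M$.

**Definition 2.** *An $M$-cycle is a sequence $(x^t)_{t\in\mathbb Z}$ in $C$ with $x^{t+M}=x^t$. Its mean is the average of $u(x^{t-\Gamma},\dots,x^t)$ over a period. Let $\lambda_M$ be the largest mean of an $M$-cycle, and let $\lambda=\sup_M\lambda_M$. The closing cost and the loss are*

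$$\kappa_M=M\Big(1-\frac{\lambda_M}{\lambda}\Big),\qquad \ell(M)=\min_{1\le n\le M}\frac{\kappa_n}{n}.$$

We assume $\lambda>0$, since otherwise all profiles have utility 0. The next lemma reduces the approximation problem to the study of $\kappa_M$.

**Lemma 1.** *For all $M\ge1$ and $T>\Gamma$ we have $\kappa_M\le\Gamma$, and some cyclic profile with period $M$ has utility at least*

$$\Big(1-\frac{\kappa_M}{M}\Big)\frac{T-\Gamma}{T+\Gamma}\,U^{opt}. \tag{2}$$

*As $T\to\infty$, the best ratio attainable with period $M$ tends to $1-\kappa_M/M$.*

*Proof.* Put $\Gamma$ copies of $c^0$ in front of an optimal profile and repeat the result. The $T$ original rounds keep their utilities in this cycle, so $TU^{opt}\le(T+\Gamma)\lambda$. Next, start a best $M$-cycle at a uniformly random position. Each round $t>\Gamma$ has expected utility $\lambda_M$, so some starting position earns at least $(T-\Gamma)\lambda_M$ in total. These two bounds give (2). They also give $U^{opt}\to\lambda$. A profile with period $M$ earns at most $T\lambda_M+\Gamma+M$ in total, and the limit follows.

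The bound $\kappa_M\le\Gamma$ is trivial for $M\le\Gamma$, and otherwise it is the argument of [7]. Take $M$ consecutive strategies from a random position of a cycle with mean $\mu$, and repeat them. The last $M-\Gamma$ rounds keep their utilities, so $M\lambda_M\ge(M-\Gamma)\mu$. Now let $\mu\to\lambda$. □

For $M>\Gamma$ we have $Z\le(T-\Gamma)/M+1\le T/\Gamma$. So the ratio in (2) is always at least (1).

## 4 Planning

We first treat attackers who respond to the previous round, that is, $\alpha_0=0$ and $\Gamma=1$. Section 5 covers general memory. The defender uses Algorithm 1, which adds a search over the period to FS-M. As in [7], the guarantees assume that the non-convex program for a best cycle is solved exactly.

**Algorithm 1** BestPeriod($M$)

1. For $n=1,\dots,M$, compute an $n$-cycle with mean $\lambda_n$.
2. Evaluate each cycle over $T$ rounds from each starting position.
3. Return the best profile found.

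By Lemma 1 its ratio is at least $(1-\ell(M))(T-\Gamma)/(T+\Gamma)$. We control $\ell(M)$ through the following property.

**Definition 3.** *A LEAD game is $(A,D)$-recurrent if, for every $R\ge2$, any $R$ integers with pairwise distances at least $\Gamma$ contain two whose difference $M>0$ satisfies*

$$\kappa_M\le A\,R^{-2/D}.$$

**Theorem 1.** *Every LEAD game with $\alpha_0=0$ and $\Gamma=1$ is $(36\sqrt{N-1},\,N-1)$-recurrent. Thus any $R\ge2$ distinct integers have a difference $M$ such that, for every $T\ge2$, some cyclic profile with period $M$ has approximation ratio at least*

$$\Big(1-\frac{\min\{1,\;36\sqrt{N-1}\,R^{-2/(N-1)}\}}{M}\Big)\frac{T-1}{T+1}.$$

The idea is to cut a nearly optimal cycle at two times and reconnect it as two cycles. The utility lost is an inner product of two differences, so it is of second order when the two times look alike. Measuring similarity by the *sum* of the two vectors lets us apply the pigeonhole principle in only $N-1$ dimensions. The next two lemmas supply these steps, and Lemma 2 holds for any memory length.

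Call a cycle *critical* if no cycle made from the strategies it uses has a larger mean. For $h,f\in C^\Gamma$, let $\Phi(h,f)$ be the total utility of playing the $\Gamma$ strategies $f$ after the history $h$. Given a cycle $(x^t)$, write $h^t=(x^{t-\Gamma},\dots,x^{t-1})$ and $f^t=(x^t,\dots,x^{t+\Gamma-1})$, and put

$$X(s,t)=\Phi(h^s,f^s)+\Phi(h^t,f^t)-\Phi(h^s,f^t)-\Phi(h^t,f^s).$$

**Lemma 2.** *There are critical cycles with mean arbitrarily close to $\lambda$. For a critical cycle with mean $\mu$ and times with $M=t-s\ge\Gamma$,*

$$M\lambda_M\ge M\mu-X(s,t).$$

*Proof.* Take a cycle with mean close to $\lambda$, and let $C'$ be the finite set of strategies it uses. Cycles in $C'$ are the closed walks of a finite weighted digraph whose vertices are the histories in $(C')^\Gamma$. Every closed walk decomposes into simple cycles, so the largest mean is attained. A cycle attaining it is critical.

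For the inequality, choose a period $n\ge M+\Gamma$ of the critical cycle. Form two cycles by repeating the blocks $(x^s,\dots,x^{t-1})$ and $(x^t,\dots,x^{s+n-1})$. Both blocks have length at least $\Gamma$. In the first cycle $f^s$ now follows $h^t$, and in the second $f^t$ now follows $h^{s+n}=h^s$. All other rounds keep their histories. The two totals therefore add up to $n\mu-X(s,t)$. The first total is at most $M\lambda_M$, and the second is at most $(n-M)\mu$ by criticality. □

**Lemma 3.** *Let $R\ge2$, and let $a_1,\dots,a_R$ and $b_1,\dots,b_R$ be families in a $D$-dimensional Euclidean space, with diameters at most $\rho_a$ and $\rho_b$. Then some $i\ne j$ satisfy*

$$\langle a_i-a_j,\,b_i-b_j\rangle\le9\rho_a\rho_bR^{-2/D}.$$

*Proof.* We may assume $\rho_a\rho_b>0$. Scale the two families by reciprocal factors so that both diameters are at most $\rho=\sqrt{\rho_a\rho_b}$. Let $z_i=a_i+b_i$ and $r=\min_{i\ne j}|z_i-z_j|\le2\rho$. The open balls of radius $r/2$ around the $z_i$ are disjoint and lie in the ball of radius $3\rho$ around $z_1$. Comparing volumes gives $r/2\le3\rho R^{-1/D}$. Apply $\langle a,b\rangle\le|a+b|^2/4$ to a closest pair. □

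**Proof of Theorem 1.** Let $d=N-1$, and fix distinct integers $t_1,\dots,t_R$. Take a critical cycle with mean $\mu$, and set $a_i=F(x^{t_i-1})$ and $b_i=G(x^{t_i})$. Here $\Phi(x,y)=u(x,y)=\langle F(x),G(y)\rangle$, so

$$X(t_i,t_j)=\langle a_i-a_j,\,b_i-b_j\rangle.$$

If $x$ and $y$ occur in the critical cycle, alternating between them shows that $u(x,y)+u(y,x)\le2\mu$. Hence $0\le\langle a_i,b_k\rangle\le2\mu$, and

$$|\langle a_i-a_j,\,b_k-b_m\rangle|\le4\mu\qquad\text{for all }i,j,k,m. \tag{3}$$

The $a_i$ are probability vectors, so their differences span a space $V$ of dimension $d'\le d$. If $d'=0$, all the $X(t_i,t_j)$ vanish. Otherwise their convex hull $\mathcal K=\operatorname{conv}\{a_i-a_j\}$ is a symmetric convex body in $V$. By John's theorem [11], $V$ has an inner product whose unit ball $\mathcal B$ satisfies $\mathcal B/\sqrt{d'}\subseteq\mathcal K\subseteq\mathcal B$.

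In this inner product the points $a_i-a_1$ have diameter at most 1. Represent each functional $\langle\cdot,b_k\rangle$ on $V$ by a vector for the new inner product. By (3) and $\mathcal B\subseteq\sqrt{d'}\,\mathcal K$, these vectors have diameter at most $4\mu\sqrt{d'}$. So Lemma 3 applies, and in either case there is a pair with

$$X(t_i,t_j)\le36\sqrt d\,\mu R^{-2/d}.$$

For $M=|t_i-t_j|$, Lemma 2 now gives $M\lambda_M\ge\mu(M-36\sqrt d\,R^{-2/d})$. There are finitely many pairs, so one pair works along a sequence of critical cycles with $\mu\to\lambda$. For that pair $\kappa_M\le36\sqrt d\,R^{-2/d}$. Lemma 1 gives the ratio. □

Different choices of the integers in Definition 3 yield different guarantees. An arithmetic progression gives individual good periods, while subset sums of powers of two control all scales at once.

**Corollary 1.** *In an $(A,D)$-recurrent game the following hold.*

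*(a) For all integers $R\ge2$ and $n\ge1$, at least $n/R-\Gamma$ periods $M\le n$ satisfy $\kappa_M\le AR^{-2/D}$.*

*(b) Infinitely many periods satisfy $\kappa_M\le A(\Gamma/M)^{2/D}$.*

*(c) Among any $j\ge1$ distinct powers of two that are at least $2\Gamma$, some $M$ satisfies $\ell(M)\le4A\cdot4^{-j/D}/M$.*

*(d) For $0<\theta\le1$ and $k\ge1$, fewer than $\theta k$ powers of two $M\in[2\Gamma,2^k]$ violate $\ell(M)\le4A\,M^{-1-2\theta/D}$.*

*(e) $\sum_{M\ge4\Gamma}\ell(M)\le3AD$, and $\ell(M)=o(1/M)$.*

*Proof.* (a) Let $\mathcal G$ be the set of such periods. Scan $1,\dots,n$, and select an integer unless its distance to an earlier selected integer is below $\Gamma$ or lies in $\mathcal G$. By recurrence, fewer than $R$ integers are selected. Each of $1,\dots,n$ is a selected integer plus an element of $\{0,\dots,\Gamma-1\}\cup\mathcal G$. Thus $n\le R(\Gamma+|\mathcal G|)$.

(b) The integers $\Gamma,2\Gamma,\dots,R\Gamma$ give a period $M\le R\Gamma$ with $\kappa_M\le AR^{-2/D}\le A(\Gamma/M)^{2/D}$. If only finitely many periods arise as $R\to\infty$, one of them has closing cost 0, and then so do all its multiples.

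(c) Write the powers of two as $2r_1<\dots<2r_j$. The $2^j$ subset sums of $r_1,\dots,r_j$ are distinct multiples of $r_1\ge\Gamma$. So some positive $n=\sum_i\epsilon_ir_i$, with $\epsilon_i\in\{0,\pm1\}$, has $\kappa_n\le A4^{-j/D}$.

Let $m$ be the largest index with $r_m/2<n$, which exists because $n\ge r_1$. We claim that $n<2r_m$. The terms with $i\le m$ sum to less than $2r_m$ in absolute value. If $n\ge2r_m$, then $m<j$ and the remaining terms sum to a positive multiple of $r_{m+1}$. This gives $n>r_{m+1}-2r_m\ge r_{m+1}-n$, contrary to the choice of $m$.

Hence $M=2r_m$ satisfies $M/4<n<M$, and $\ell(M)\le\kappa_n/n\le4\kappa_n/M$.

(d) Otherwise apply (c) to $\lceil\theta k\rceil$ violators. One of them would satisfy $M\ell(M)\le4A\,2^{-2\theta k/D}\le4A\,M^{-2\theta/D}$, a contradiction.

(e) The function $\ell$ is non-increasing. By (c), the $j$-th largest of any finite collection of the numbers $2^k\ell(2^k)$ with $2^k\ge2\Gamma$ is at most $4A\cdot4^{-j/D}$. Therefore

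$$\sum_{M\ge4\Gamma}\ell(M)\le\sum_{2^k\ge2\Gamma}2^k\ell(2^k)\le\frac{4A}{4^{1/D}-1}\le\frac{4AD}{\ln4}\le3AD.$$

In particular $2^k\ell(2^k)\to0$, and monotonicity gives $M\ell(M)\to0$. □

With three targets, for instance, infinitely many periods lose $O(M^{-2})$, against $1/M$ in (1). The gain sets in later as $N$ grows, since the bound of Theorem 1 drops below 1 only when $R>(36\sqrt{N-1})^{(N-1)/2}$.

## 5 General Case

With general memory a belief can mix strategies from both sides of a cut, and $X(s,t)$ is no longer an inner product of the above form. The smoothness of the SUQR response still lets us bound it by one.

**Theorem 2.** *Let $\beta=\max_l|\omega_1^l|$. Every LEAD game is $(A,D)$-recurrent with*

$$A=\frac{18K\Gamma\beta(1+\beta)}{\lambda},\qquad D=\Gamma(N-1).$$

*In particular, Corollary 1 holds for every LEAD game with these constants.*

**Proof of Theorem 2.** Fix $g\in[0,1]^N$. The first and second derivatives of $\eta\mapsto\langle q(\omega,\eta),g\rangle$ in a direction $v$ are

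$$\omega_1\,\mathbb E[(g_i-\bar g)(v_i-\bar v)]\qquad\text{and}\qquad\omega_1^2\,\mathbb E[(g_i-\bar g)(v_i-\bar v)^2],$$

where $i$ is drawn from $q(\omega,\eta)$ and bars denote means. Their absolute values are at most $\beta|v|/2$ and $\beta^2|v|^2$. The same bounds hold after averaging over attackers.

The formula for $\Phi(h,f)$ makes sense for all $h\in(\mathbb R^N)^\Gamma$. If $h$ moves by $v=(v_1,\dots,v_\Gamma)$, the $k$-th belief moves by $v^{(k)}=\sum_jm_{kj}v_j$. The matrix $(m_{kj})$ is nonnegative, and each weight $\alpha_\tau$ occurs at most once in each row and column. Its row and column sums are thus at most 1, and Jensen's inequality gives $\sum_k|v^{(k)}|^2\le|v|^2$. It follows that

$$|\nabla_h\Phi|\le\beta\sqrt\Gamma/2,\qquad\|\nabla_h^2\Phi\|\le\beta^2.$$

Adding a multiple of $\mathbf 1$ to a belief does not change $F$. So $\Phi$ depends on $h$ only through its orthogonal projection to $H^\Gamma$, a space of dimension $D$.

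Fix $t_1,\dots,t_R$ at pairwise distances at least $\Gamma$, and take a critical cycle. Let $a_i$ be the projection of $h^{t_i}$, and let $y_i=\nabla_h\Phi(a_i,f^{t_i})\in H^\Gamma$. Taylor's theorem gives

$$\Phi(a_i,f^{t_i})-\Phi(a_j,f^{t_i})\le\langle y_i,a_i-a_j\rangle+\tfrac12\beta^2|a_i-a_j|^2.$$

Adding the same inequality with $i$ and $j$ exchanged yields

$$X(t_i,t_j)\le\langle a_i-a_j,\,b_i-b_j\rangle,\qquad b_i=y_i+\beta^2a_i.$$

Two coverage vectors have squared distance at most $2K$. So the $a_i$ have diameter at most $\sqrt{2K\Gamma}$, and the $b_i$ have diameter at most $\beta(1+\beta)\sqrt{2K\Gamma}$. By Lemma 3, some pair has $X(t_i,t_j)\le18K\Gamma\beta(1+\beta)R^{-2/D}$. Apply Lemma 2 and let the mean of the critical cycle tend to $\lambda$, as in Theorem 1. □

## 6 Lower Bounds

Call a game *plain* if $\alpha_0=0$, $\Gamma=K=L=1$, $\omega=(-1,0,0)$, all rewards are 1 and all penalties are 0. For a given $N$, its closing costs depend only on the strategy set $C$.

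**Theorem 3.** *Let $N\ge3$ and $d=N-1$. There is $c_N>0$, depending only on $N$, for which the following hold.*

*(a) For every $R\ge1$, some plain game has $\kappa_M\ge c_NR^{-2/d}$ for all $M\le R$.*

*(b) For every $\varepsilon>0$, some plain game and some $c>0$ satisfy $\kappa_M\ge cM^{-2/d-\varepsilon}$ for all $M$.*

*(c) Suppose $N\ge N_0$, an absolute constant. For every $M$, some plain game has $\ell(M)\ge c_N/M$. For every function $\varphi(M)\to0$, some plain game has $\ell(M)\ge\varphi(M)/M$ for infinitely many $M$.*

Part (a), applied to the integers $1,\dots,R$, shows that the bound on $\kappa_M$ in Theorem 1 is tight up to a factor depending on $N$. By (b), the exponent cannot be raised even if the constant may depend on the game. By (c), exceptional scales are unavoidable when $N\ge N_0$, and no fixed faster rate can replace $o(1/M)$ in Corollary 1(e).

The construction hides a clock in the strategy set. The best play advances the clock by one step per round. A cycle must reset the clock, and every reset has a cost.

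### 6.1 From a clock to a game

**Definition 4.** *A clock of scale $\delta_0$ consists of integers $3=p_0<p_1<\cdots$, each dividing the next, and, for each level $k\ge1$, a number $\delta_k>0$ and a $p_k$-periodic sequence $(w_t^k)_{t\in\mathbb Z}$ in $H$, such that*

- *(C1) $|w_t^k|\le\delta_{k-1}/100$ for all $t$;*
- *(C2) $|w_t^k+w_{t+1}^k|\le\delta_k/4$ for all $t$;*
- *(C3) $|w_r^k-w_s^k|\ge\delta_k$ whenever $p_{k-1}\mid r-s$ and $p_k\nmid r-s$.*

Conditions (C1) and (C3) force $\delta_k\le\delta_{k-1}/50$. Hence for $k\ge0$,

$$\sum_{i\ge k}\delta_i\le\frac{50}{49}\delta_k,\qquad\sum_{i>k}\sup_t|w_t^i|\le\frac{\delta_k}{98}. \tag{4}$$

**Lemma 4.** *For each $N\ge3$ there is $\delta_0>0$ with the following property. Every clock of scale $\delta_0$ yields a plain game and a function $g:\mathbb Z^2\to[0,\infty)$ such that*

$$\kappa_M=2\inf\Big\{\sum_{i=1}^Mg(t_{i+1}-1,t_i):\ t_i\in\mathbb Z,\ t_{M+1}=t_1\Big\}, \tag{5}$$

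$$g(r,s)\ge\delta_k^2/8\quad\text{if }k\ge0\text{ and }p_k\nmid r-s, \tag{6}$$

$$g(r,s)\ge|w_r^k-w_s^k|^2/8\quad\text{if }k\ge1\text{ and }p_{k-1}\mid r-s. \tag{7}$$

*Proof.* On $H$ define

$$\Psi(v)=N\ln\Big(\frac1N\sum_ie^{-v_i}\Big),\qquad B(v,v')=N\langle F(v),v'\rangle=-\langle\nabla\Psi(v),v'\rangle.$$

In a plain game, $u(v+\sigma\mathbf 1,v'+\sigma'\mathbf 1)=\sigma'+B(v,v')/N$. The Hessian of $\Psi$ at 0 is the identity on $H$. Fix $0<\xi\le1/(8N)$ so small that, on the ball of radius $2\xi$ around 0, the Hessian has eigenvalues in $[0.9,1.1]$ and $|B|\le1/8$.

Let $(x_t)$ have period 3, with $x_0=\xi(e_1-e_2)$, $x_1=\xi(e_2-e_3)$ and $x_2=\xi(e_3-e_1)$, where the $e_i$ are the standard basis vectors. Up to a common positive factor, $B(x_0,x_1)$, $B(x_0,x_2)$ and $B(x_0,x_0)$ equal $e^\xi-1$, $1-e^{-\xi}$ and $e^{-\xi}-e^\xi$. By cyclic symmetry, $\Psi(x_t)$ is constant and

$$B(x_s,x_{s+1})>B(x_s,x_{r+1})\quad\text{whenever }3\nmid r-s. \tag{8}$$

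Take $\delta_0\le\xi$, and define

$$v_t^k=x_t+\sum_{i=1}^kw_t^i,\qquad v_t=\lim_{k\to\infty}v_t^k,\qquad z_t^k=w_t^k+w_{t+1}^k,$$

$$W_{t+1}=\Psi(v_t)-\sum_{k\ge1}\langle\nabla\Psi(v_t^k),z_t^k\rangle,\qquad Y_t=B(v_t,v_{t+1})-W_{t+1},$$

$$g(r,s)=Y_s-B(v_s,v_{r+1})+W_{r+1}.$$

By (4), the points $v_t^k$ and $v_t$ lie in the ball of radius $2\xi$, the series converge, and $g$ is bounded. Also $g(s,s)=0$.

*The case $3\nmid r-s$.* As $\delta_0\to0$, we have $v_t\to x_t$ and $W_t\to\Psi(x_0)$, uniformly in $t$ and in the clock. By (8) we can fix $\delta_0$, depending only on $N$, so that $g(r,s)\ge\delta_0^2/8$ whenever $3\nmid r-s$, and so that $|W_t-W_{t+1}|\le1/8$ for all $t$.

*The case $3\mid r-s$ with $r\ne s$.* Here $v_{r+1}=x_s+x_{s+1}-v_r+\sum_iz_r^i$, and the same identity holds with $s$ in place of $r$. Substituting gives

$$\begin{aligned}g(r,s)={}&\Psi(v_r)-\Psi(v_s)-\langle\nabla\Psi(v_s),v_r-v_s\rangle\\&+\sum_{i\ge1}\Big(\langle\nabla\Psi(v_s)-\nabla\Psi(v_r^i),z_r^i\rangle-\langle\nabla\Psi(v_s)-\nabla\Psi(v_s^i),z_s^i\rangle\Big).\end{aligned}$$

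Let $k\ge1$ be least with $p_k\nmid r-s$, and put $\Delta=|w_r^k-w_s^k|\ge\delta_k$. The terms with $i<k$ vanish by periodicity. By (4), for $i\ge k$,

$$|v_r-v_s|\ge\tfrac{48}{49}\Delta,\qquad|v_s-v_r^i|\le\tfrac{50}{49}\Delta,\qquad|v_s-v_s^i|\le\tfrac1{98}\Delta.$$

The Hessian bounds, (C2) and (4) then give

$$g(r,s)\ge\Big(0.45\big(\tfrac{48}{49}\big)^2-1.1\cdot\tfrac{101}{98}\cdot\tfrac{50}{49}\cdot\tfrac14\Big)\Delta^2\ge(0.43-0.29)\Delta^2\ge\frac{\Delta^2}{8}.$$

Since the $\delta_k$ decrease, the two cases prove $g\ge0$, (6) and (7).

*The strategy set.* Put $y_t=v_t+\sigma_t\mathbf 1$, where $\sigma_t=(\frac12-W_t-Y_t)/N$. We have $|W_t+Y_t|\le1/4$ and $|v_t|\le1/(4N)$. So $y_t$ is nonnegative and its entries sum to at most $3/4$. Let $C$ be the closure of $\{y_t:t\in\mathbb Z\}$. By continuity, $\lambda_M$ is the supremum of the means of $M$-cycles made from the $y_t$. The definitions give

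$$N\,u(y_s,y_{r+1})=\tfrac12+Y_s-Y_{r+1}-g(r,s).$$

The $Y$ terms cancel around a cycle, so $\lambda\le1/(2N)$. In the cycle $(y_1,\dots,y_n)$ only the closing step has a nonzero $g$ term. Letting $n\to\infty$ shows that $\lambda=1/(2N)$. Summing the last display around $(y_{t_1},\dots,y_{t_M})$ now proves (5). □

We call the integers $t_{i+1}-1-t_i$ in (5) the *jumps*. They sum to $-M$. If $p_k\nmid M$, some jump is not divisible by $p_k$, so (6) gives

$$\kappa_M\ge\delta_k^2/4\qquad\text{whenever }p_k\nmid M. \tag{9}$$

### 6.2 Building the clocks

Identify $H$ isometrically with $\mathbb R^d$. Level 1 always has $p_1=6$, $\delta_1=\delta_0/50$ and $w_t^1=(-1)^tw$, where $|w|=\delta_0/100$. Conditions (C1)–(C3) are immediate.

*Grid levels.* Let $m\ge2$ be even. Since $d\ge2$, the grid graph on $\{0,\dots,m-1\}^d$ contains a spanning $m\times m^{d-1}$ rectangular grid, and so has a Hamiltonian cycle. Let $\gamma:\mathbb R\to\mathbb R^d$ traverse this cycle at unit speed, visiting vertices at integer times.

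If $a-a'$ is an integer not divisible by $m^d$, then $|\gamma(a)-\gamma(a')|\ge1/\sqrt2$. Indeed, the two points lie at the same fraction $\theta$ along two different edges. Disjoint edges are at distance at least 1. On consecutive edges, the points lie at distances $\theta$ and $1-\theta$ from the common vertex, in perpendicular or opposite directions.

A *grid level $k\ge2$ of side $m$* is given by

$$p_k=m^dp_{k-1},\qquad\delta_k=\frac{\delta_{k-1}}{bm},\qquad w_t^k=(-1)^t\sqrt2\,\delta_k\,\gamma(t/p_{k-1}),$$

where $b=100\sqrt{2d}$. Condition (C1) follows from $|\gamma|\le m\sqrt d$. Condition (C2) follows from $\sqrt2/p_{k-1}\le\sqrt2/6<1/4$. Condition (C3) follows from the separation just proved, because $p_{k-1}$ is even.

**Proof of Theorem 3.** For (a) and (b), let every level $k\ge2$ be a grid level of the same side $m$.

(a) Choose an even $m$ with $R^{1/d}\le m\le3R^{1/d}$. Then $p_2>R$, and for all $M\le R$, (9) gives

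$$\kappa_M\ge\frac{\delta_1^2}{4b^2m^2}\ge\frac{\delta_1^2}{36b^2}R^{-2/d}.$$

(b) Given $M$, let $k\ge2$ be least with $p_k>M$. Then $m^{d(k-2)}\le M$, and (9) gives

$$\kappa_M\ge\frac{\delta_2^2}{4}(bm)^{-2(k-2)}\ge\frac{\delta_2^2}{4}M^{-(2/d)(1+\log_mb)}.$$

It suffices to fix $m$ with $(2/d)\log_mb\le\varepsilon$.

(c) Assouad's theorem [2] states that if $(\mathcal X,\rho)$ is a doubling metric space, then $(\mathcal X,\rho^{1/2})$ has a bi-Lipschitz embedding in some Euclidean space. Apply it to the circle $\mathbb R/\mathbb Z$, writing $\|a\|$ for the distance from $a$ to the nearest integer. After rescaling, we obtain absolute constants $d_0\ge2$ and $\Lambda\ge1$ and a map $S:\mathbb R/\mathbb Z\to\mathbb R^{d_0}$ with $S(0)=0$ and

$$\|a-a'\|^{1/2}/\Lambda\le|S(a)-S(a')|\le\|a-a'\|^{1/2}.$$

Put $N_0=d_0+1$, and regard $S$ as a map into $\mathbb R^d$.

Let level 2 be a fixed grid level with $p_2\ge16\Lambda^2$. For $k\ge3$, let $p_k$ be any multiple of $p_{k-1}$ larger than $p_{k-1}$, and set

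$$\nu_k=\frac{\delta_{k-1}}{100},\qquad\delta_k=\frac{\nu_k}{\Lambda}\sqrt{\frac{p_{k-1}}{p_k}},\qquad w_t^k=(-1)^t\nu_kS(t/p_k).$$

Conditions (C1) and (C3) follow from the bounds on $S$. Condition (C2) holds because $\nu_k/\sqrt{p_k}=\Lambda\delta_k/\sqrt{p_{k-1}}\le\delta_k/4$.

Fix $k\ge3$, and consider the sum in (5) for a period $n\le p_k/2$, with jumps $j_1,\dots,j_n$. If all jumps are divisible by $p_{k-1}$, then (7) and the triangle inequality bound the sum below by

$$\frac{\nu_k^2}{8\Lambda^2}\sum_i\Big\|\frac{j_i}{p_k}\Big\|\ge\frac{\nu_k^2}{8\Lambda^2}\cdot\frac n{p_k}.$$

Otherwise (6) gives the larger bound $\delta_{k-1}^2/8$. Hence

$$\ell(p_k/2)\ge\frac{\nu_k^2}{4\Lambda^2p_k}. \tag{10}$$

The number $\nu_k$ is fixed before $p_k$ is chosen. For a prescribed $M$, let $p_3$ be the least multiple of $2p_2$ that is at least $2M$. Then $p_3\le4p_2M$, and (10) gives $\ell(M)\ge\nu_3^2/(16\Lambda^2p_2M)$. This constant depends only on $N$.

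For the last claim, choose each $p_k$ with $k\ge3$ in turn so large that $\varphi(p_k/2)\le\nu_k^2/(8\Lambda^2)$. Then (10) gives $\ell(M)\ge\varphi(M)/M$ at every such $M=p_k/2$. □

## 7 Related Work

The closest work is that of Fang, Stone and Tambe [7], developed further in their study of Green Security Games [8]. The model, the algorithm FS-M and the bound $\kappa_M\le\Gamma$ are theirs. Ahmadi et al. [1] consider count-based learners with memory $m$. They repeat a block of length $\lceil m/\varepsilon\rceil$ and lose a fraction $\varepsilon$, plus an additive term. For finite action sets, cycles that are exactly optimal in the long run appear in [1] and in the assortment model of He, Zhang and Zheng [10]. The general bound on their length grows with the number of actions, whereas our bounds do not depend on the number of strategies.

Approximation by periodic orbits is also studied in ergodic optimization. Bressaud and Quas [5] prove a superpolynomial rate for shifts over a finite alphabet, and Collier and Morris [6] give a related lower bound. A continuum of mixed strategies behaves differently, as Theorem 3(b) shows.

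Several of our tools are borrowed. Cutting and reconnecting optimal orbits at second-order cost comes from Aubry–Mather theory [3,12]. Passing to $a+b$ in Lemma 3 is Minty's change of variables [14], which McCann, Pass and Warren [13] use to bound the dimension of optimal transport plans. Recurrence along difference sets is classical [9], and dimension-dependent recurrence rates are due to Boshernitzan [4]. The clocks of Section 6 are modeled on the odometers of topological dynamics, and the cancelling terms $Y_t$ are the coboundaries commonly used in ergodic optimization.

## 8 Conclusion

This paper has shown that (i) in every LEAD game the best period up to $M$ loses $o(1/M)$, with polynomially smaller losses at all but a small fraction of the dyadic scales; (ii) for attackers who respond to the previous round, the constant depends only on $N$, and the exponent $2/(N-1)$ is optimal for $N\ge3$; and (iii) the horizon factor need not depend on the period.

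Two questions remain open. We have not shown that the exponent $2/(\Gamma(N-1))$ is optimal for $\Gamma>1$. Our lower bounds also use restricted strategy sets, so a faster rate may hold when every coverage vector is available.
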